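\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Step Size Cancels: \\ A Simpler Route from Logistic Regression to the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tyurin2025} proved that the iterates of logistic regression with gradient descent (LR+GD), divided by the step size $\gamma$, tend to those of the batch perceptron as $\gamma \to \infty$. We give a simpler proof. We multiply the perceptron iterates by $\gamma$ and subtract them from the LR+GD iterates. One scalar inequality then gives a linear recursion for the distance, and $\gamma$ cancels from it. The argument takes no limit inside the iteration and never needs the two methods to misclassify the same samples. It also proves more: at each iteration the distance is bounded uniformly over all $\gamma > 0$. We also give short proofs of the iteration upper bounds from the same paper. For Normalized LR+GD, the term $\log(2n-1)$ improves to $\log n$. For LR+GD, the bound holds at an explicit finite step size on every separable dataset.
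\end{abstract}

\section{Introduction}

Let $a_1, \dots, a_n \in \R^d$ be samples with labels $y_1, \dots, y_n \in \{-1, 1\}$. Write $z_i := y_i a_i$, $[n] := \{1, \dots, n\}$, and $R := \max_{i \in [n]} \norm{z_i}$. Linear classification asks us to
\begin{equation}
    \label{eq:task}
    \text{find } \theta \in \R^d \text{ with } z_i^\top \theta > 0 \text{ for every } i \in [n].
\end{equation}
Our iteration bounds are stated in terms of the margin $\mu$.

\begin{assumption}[Separability]
    \label{ass:sep}
    $\mu := \max_{\norm{\theta} = 1} \min_{i \in [n]} z_i^\top \theta > 0.$
\end{assumption}

We denote by $\theta_*$ a unit vector attaining this maximum. The usual smooth surrogate for \eqref{eq:task} is the logistic loss
\[
    f(\theta) := \frac{1}{n} \sum_{i=1}^n \log\bigl(1 + \exp(-z_i^\top \theta)\bigr).
\]

\subsection{Gradient Descent}

Put $w(s) := 1 / (1 + e^s)$. A gradient step on $f$ with step size $\gamma > 0$ reads
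\begin{equation}
    \label{eq:gd}\tag{LR+GD}
    \theta_{t+1} = \theta_t - \gamma \nabla f(\theta_t) = \theta_t + \frac{\gamma}{n} \sum_{i=1}^n w(z_i^\top \theta_t)\, z_i.
\end{equation}
The batch perceptron has the same form, with the indicator $\one[s \leq 0]$ in place of $w(s)$. The main theorem of \citet{tyurin2025} says that it is the limit of $\theta_t / \gamma$ as $\gamma \to \infty$. Because the indicator is discontinuous, the proofs we know of carry along the fact that, for large enough $\gamma$, the two trajectories are too close for a sample to tell them apart.

\begin{quote}
\textbf{Can we compare the two methods directly, at an arbitrary step size, without first showing that they make the same mistakes?}
\end{quote}

\subsection{Previous Work}

\textbf{The perceptron and large step sizes.} Finite termination of the perceptron goes back to \citet{block1962} and \citet{novikoff1962}; see \citet{duda2001} for batch variants. The view of logistic regression as a soft perceptron appears, for example, in \citet{rojas2017}. \citet{wu2024} bound the loss of \ref{eq:gd} for every constant step size, and \citet{crawshaw2026} and \citet{gong2026} sharpen their bound on the length of the oscillatory phase. \citet{zhang2025} treat large adaptive step sizes.

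\medskip\noindent
\textbf{Proofs of the reduction.} The closest work is \citet[Theorem~3.2]{tyurin2025}, whose proof is the simplest we know of. It rescales the update and argues by induction on limits. Convergence of $\theta_t / \gamma$, together with a non-degeneracy assumption, shows that all margins have their limiting signs once $\gamma$ is large. The limit of each weight is then computed according to that sign and passed through the update. \citet{musat2026} give a quantitative multiclass version. They show by induction that rescaled gradient descent shadows the perceptron, provided the step size exceeds a threshold that depends on the score gaps along the perceptron trajectory. \citet{tyurin2026} extends the limiting argument to nonlinear models.

\medskip\noindent
\textbf{Ideas we borrow.} The non-degeneracy assumption, and the observation that it rules out zero margins, are from \citet{tyurin2025}. Subtracting a large reference trajectory and bounding the remainder, with the help of bounds like $s e^{-s} \leq 1$, is familiar from \citet{soudry2018}, where the large parameter is time. Inequality \eqref{eq:novikoff} below is Novikoff's argument with weights; a version for gradient descent is in \citet[Lemma~3.1]{musat2026}. Shifting the margins by a logarithm before summing, as in our Lemma~\ref{lem:avg}, also appears in \citet[Lemma~3.1]{gong2026}, who use the shift $\log \gamma$ and convexity of the loss.

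\section{Contributions}

\textbf{1)} We prove the reduction theorem from one scalar inequality and one linear recursion (Section~\ref{sec:reduction}). The original proof is already short, so the gain lies in the steps that disappear: the rescaled dynamics, the agreement of signs, the requirement that $\gamma$ be large at each iteration, and the limits of the weights. We also obtain an explicit error bound that holds for every $\gamma > 0$.

\medskip\noindent
\textbf{2)} We prove the guarantee for Normalized LR+GD \citep[Theorem~6.1]{tyurin2025} with a smaller constant (Section~\ref{sec:normalized}). The original inverts the sigmoid, applies Jensen's inequality to $p \mapsto p \log(1/p - 1)$, and tunes the length of a comparator. We use $2x \leq e^x$ and tune nothing.

\medskip\noindent
\textbf{3)} The main use of the reduction in \citet{tyurin2025} is the bound of $n R^2 / \mu^2$ iterations for \ref{eq:gd}, on non-degenerate data and for $\gamma \to \infty$. We obtain that bound directly, for all separable data and all $\gamma \geq 13 \log n / R^2$ (Section~\ref{sec:finite}).

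\medskip\noindent
None of our proofs relies on a cited result.

\section{The Step Size Cancels in the Reduction to the Perceptron}
\label{sec:reduction}

The limiting method starts from $\hat\theta_0 = 0$ and is defined by
\begin{equation}
    \label{eq:bp}\tag{Batch Perceptron}
    \begin{aligned}
    \hat\theta_1 &= \frac{1}{2n} \sum_{i=1}^n z_i, \\
    \hat\theta_{t+1} &= \hat\theta_t + \frac{1}{n} \sum_{i=1}^n \one[z_i^\top \hat\theta_t \leq 0]\, z_i \quad (t \geq 1).
    \end{aligned}
\end{equation}
The sequence does not depend on $\gamma$, and it stays constant once it solves \eqref{eq:task}. We use the hypothesis of \citet[Assumption~3.1]{tyurin2025} unchanged.

\begin{assumption}[Non-degeneracy]
    \label{ass:nondeg}
    $\sum_{i=1}^n (\frac12 + k_i)\, z_i^\top z_j \neq 0$ for all $j \in [n]$ and all integers $k_1, \dots, k_n \geq 0$.
\end{assumption}

\begin{theorem}
    \label{thm:reduction}
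    Under Assumption~\ref{ass:nondeg}, run \ref{eq:gd} from $\theta_0 = 0$. For each $t \geq 0$ there is a constant $C_t$, depending only on $t$ and the data, such that
    \[
        \|\theta_t - \gamma \hat\theta_t\| \leq C_t \qquad \text{for all } \gamma > 0.
    \]
    In particular, $\theta_t / \gamma \to \hat\theta_t$ as $\gamma \to \infty$.
\end{theorem}

\begin{proof}
    For all real $s$ and $m \neq 0$,
    \begin{equation}
        \label{eq:key}
        \bigl| w(s) - \one[m \leq 0] \bigr| \leq \frac{1 + \abs{s - m}}{\abs{m}}.
    \end{equation}
    For $m > 0$ this says $s\, w(s) + (m - s)\, w(s) \leq 1 + \abs{s - m}$, which holds term by term because $s \leq 1 + e^s$ and $0 < w < 1$. The case $m < 0$ follows by negating $s$ and $m$, since $1 - w(s) = w(-s)$.

    Let $\Delta_t := \|\theta_t - \gamma \hat\theta_t\|$. Then $\Delta_0 = \Delta_1 = 0$, as $w(0) = \frac12$. For $t \geq 1$, the vector $n \hat\theta_t$ has the form $\sum_i (\frac12 + k_i) z_i$, so no $z_i^\top \hat\theta_t$ vanishes. Subtract $\gamma$ times the perceptron update from \eqref{eq:gd}, and use \eqref{eq:key} with $s = z_i^\top \theta_t$ and $m = \gamma z_i^\top \hat\theta_t$, for which $\abs{s - m} \leq R \Delta_t$:
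    \begin{equation}
        \label{eq:rec}
        \Delta_{t+1} \leq \Delta_t + \frac{\gamma R}{n} \sum_{i=1}^n \frac{1 + R \Delta_t}{\gamma\, |z_i^\top \hat\theta_t|}.
    \end{equation}
    The step size cancels, so iterating \eqref{eq:rec} bounds $\Delta_t$ independently of $\gamma$.
\end{proof}

This contains Theorem~3.2 of \citet{tyurin2025}. The cancellation has a simple reading: the margins of $\gamma \hat\theta_t$ are of order $\gamma$, so each weight is wrong by $O(1/\gamma)$, and a step of size $\gamma$ turns this into an error of $O(1)$. Signs never have to be compared because \eqref{eq:key} remains true when $s$ and $m$ have opposite signs. The next three remarks are by-products of the proof.

\medskip\noindent
\emph{Remark (the constant).} Put $c_t := \frac{R^2}{n} \sum_{i=1}^n |z_i^\top \hat\theta_t|^{-1}$. Then \eqref{eq:rec} reads $1 + R \Delta_{t+1} \leq (1 + c_t)(1 + R \Delta_t)$, so we may take
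\[
    C_t = \frac{1}{R} \Bigl( \prod_{k=1}^{t-1} (1 + c_k) - 1 \Bigr).
\]

\noindent
\emph{Remark (any starting point).} A footnote in \citet{tyurin2025} allows a fixed $\theta_0 \neq 0$. In that case, replace the coefficient $\frac12$ of $z_i$ by $w(z_i^\top \theta_0)$, both in $\hat\theta_1$ and in Assumption~\ref{ass:nondeg}. The only change in the proof is that $\Delta_0 = \Delta_1 = \norm{\theta_0}$.

\medskip\noindent
\emph{Remark (no division by $\gamma$).} Since $w(s) \leq e^{-s}$ and $1 - w(s) \leq e^{s}$, the left side of \eqref{eq:key} is also at most $e^{\abs{s - m} - \abs{m}}$. Hence, for $t \geq 1$,
\[
    \Delta_{t+1} \leq \Delta_t + \gamma R \exp\Bigl(R C_t - \gamma \min_{i \in [n]} |z_i^\top \hat\theta_t|\Bigr).
\]
So for $\theta_0 = 0$ and fixed $t$, the difference $\theta_t - \gamma \hat\theta_t$ itself tends to zero, exponentially fast in $\gamma$.

\medskip
The reduction yields an iteration bound through the following classical fact. Appendix~\ref{app:bp} contains its proof.

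\begin{theorem}[\citealp{novikoff1962,duda2001}; in this form, \citealp{tyurin2025}]
    \label{thm:bp}
    Under Assumption~\ref{ass:sep}, \ref{eq:bp} reaches a solution of \eqref{eq:task} within $n R^2 / \mu^2$ iterations.
\end{theorem}

If $\hat\theta_T$ is this solution and Assumption~\ref{ass:nondeg} holds, then $z_i^\top \theta_T \geq \gamma z_i^\top \hat\theta_T - R C_T$ for all $i$. Thus $\theta_T$ also solves \eqref{eq:task} whenever $\gamma > R C_T / \min_i z_i^\top \hat\theta_T$.

\section{Normalized LR+GD is a Perceptron with Slack $\log n$}
\label{sec:normalized}

Split the negative gradient into a mean weight and a direction, $-\nabla f(\theta) = W(\theta)\, g(\theta)$, where
\[
    W(\theta) := \frac{1}{n} \sum_{i=1}^n w(z_i^\top \theta), \qquad
    g(\theta) := \frac{\sum_{i=1}^n w(z_i^\top \theta)\, z_i}{\sum_{i=1}^n w(z_i^\top \theta)}.
\]
The normalized method of \citet{tyurin2025} keeps only the direction:
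\begin{equation}
    \label{eq:ngd}\tag{Normalized LR+GD}
    \theta_{t+1} = \theta_t + \gamma\, g(\theta_t).
\end{equation}

We recall Novikoff's argument, under Assumption~\ref{ass:sep}. Let $x_0 = 0$ and $x_{t+1} = x_t + \eta_t g_t$. Suppose that, for all $t < T$, we have $\eta_t > 0$, the vector $g_t$ is a convex combination of the $z_i$, and $x_t^\top g_t \leq L$. Then $\theta_*^\top g_t \geq \mu$ and $\norm{g_t} \leq R$, so expanding each $\norm{x_{t+1}}^2$ gives
\begin{equation}
    \label{eq:novikoff}
    \mu^2 \Bigl( \sum_{t < T} \eta_t \Bigr)^2 \leq (\theta_*^\top x_T)^2 \leq \norm{x_T}^2 \leq \sum_{t < T} \bigl( R^2 \eta_t^2 + 2 L \eta_t \bigr).
\end{equation}
A perceptron has slack $L = 0$. The logistic direction has slack $L = \log n$.

\begin{lemma}
    \label{lem:avg}
    If $\theta$ does not solve \eqref{eq:task}, then $\theta^\top g(\theta) \leq \log n$.
\end{lemma}

\begin{proof}
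    With $s_i := z_i^\top \theta$, the claim is $\sum_i (s_i - \log n)\, w(s_i) \leq 0$. By $2x \leq e^x$, each term is at most $\frac{1}{2n} e^{s_i} w(s_i) \leq \frac{1}{2n}$. Some $s_j$ is nonpositive, so $w(s_j) \geq \frac12$ and the $j$th term is at most $-\frac12 \log n$. The sum is therefore at most $\frac12 (1 - \frac1n - \log n) \leq 0$.
\end{proof}

\begin{theorem}
    \label{thm:ngd}
    Under Assumption~\ref{ass:sep}, \ref{eq:ngd} with $\theta_0 = 0$ and any $\gamma > 0$ reaches a solution of \eqref{eq:task} within
    \[
        \frac{R^2}{\mu^2} + \frac{2 \log n}{\gamma \mu^2}
    \]
    iterations.
\end{theorem}

\begin{proof}
    If none of $\theta_0, \dots, \theta_{T-1}$ is a solution, then \eqref{eq:novikoff} with $\eta_t = \gamma$ and $L = \log n$ gives $\mu^2 \gamma^2 T^2 \leq T (R^2 \gamma^2 + 2 \gamma \log n)$. Divide by $\mu^2 \gamma^2 T$.
\end{proof}

Since $\log n \leq \log(2n - 1)$, this contains Theorem~6.1 of \citet{tyurin2025}.

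\section{The Iteration Bound for LR+GD Needs No Limit}
\label{sec:finite}

The reduction can fail on degenerate data. For the separable pair $z_1 = (1, 0)^\top$ and $z_2 = (-1, 1)^\top$, we have $z_1^\top \theta_1 = z_1^\top \hat\theta_1 = 0$. Gradient descent then gives $z_1$ the weight $\frac12$, while the perceptron gives it the weight $1$. As a result, $\theta_2 / \gamma \to (\frac14, \frac14)^\top$ but $\hat\theta_2 = (\frac12, \frac14)^\top$. The iteration bound, however, holds on all separable data.

\begin{theorem}
    \label{thm:finite}
    Under Assumption~\ref{ass:sep}, \ref{eq:gd} with $\theta_0 = 0$ and any $\gamma > 0$ reaches a solution of \eqref{eq:task} within
    \[
        \frac{b^2}{2} \cdot \frac{n R^2}{\mu^2} \ \text{ iterations, where } \ b := 1 + \frac{1}{2n} + \frac{2 \log n}{\gamma R^2}.
    \]
    If $\gamma \geq 13 \log n / R^2$, then $n R^2 / \mu^2$ iterations suffice.
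\end{theorem}

\begin{proof}
    Suppose that none of $\theta_0, \dots, \theta_{T-1}$ is a solution. Put $W_t := W(\theta_t)$ and $A := \sum_{t < T} W_t$. A misclassified sample has weight at least $\frac12$, so $\frac{1}{2n} \leq W_t \leq 1$ for $t < T$, which gives $W_t^2 \leq (1 + \frac{1}{2n}) W_t - \frac{1}{2n}$. Now \eqref{eq:novikoff}, with $\eta_t = \gamma W_t$ and $L = \log n$, yields $\mu^2 A^2 \leq R^2 (b A - \frac{T}{2n})$. Maximizing over $A$,
    \[
        \frac{T}{2n} \leq b A - \frac{\mu^2}{R^2} A^2 \leq \frac{b^2 R^2}{4 \mu^2}.
    \]
    This is the first claim. For the second, if $n \geq 2$, then $b \leq \frac54 + \frac{2}{13} < \sqrt{2}$. If $n = 1$, then $R = \mu$ and $\theta_1 = \gamma z_1 / 2$ is a solution.
\end{proof}

The order $n R^2 / \mu^2$ at large finite step sizes is not new: \citet[Lemma~3.1]{gong2026} bound the number of oscillatory steps with a negative margin by $4n / \mu^2$ when $R \leq 1$. Theorem~\ref{thm:finite} recovers the constant of Theorem~\ref{thm:bp}, with a threshold on $\gamma$ that does not involve the margin.

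\section{Conclusion}

\textbf{1.} On non-degenerate data, the $t$th iterate of \ref{eq:gd} equals $\gamma$ times the $t$th perceptron iterate, up to an error bounded independently of $\gamma$. The reduction theorem follows on dividing by $\gamma$.

\medskip\noindent
\textbf{2.} To count iterations, no comparison of trajectories is needed. Until the data are separated, the logistic direction satisfies the perceptron condition up to $\log n$, and Novikoff's argument applies to both \ref{eq:gd} and \ref{eq:ngd}.

\section{Future Work}

\textbf{Dependence on time.} Our constant $C_t$ grows exponentially in $t$, and it is large when a perceptron iterate has a margin close to zero. We do not know the best bound that holds uniformly in $\gamma$.

\medskip\noindent
\textbf{Degenerate data.} When a margin vanishes, the weight of that sample need not tend to $0$ or $1$, as the example in Section~\ref{sec:finite} shows. Inequality \eqref{eq:key} gives no information there, and we leave the description of the limit in that case aside.

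\appendix

\section{Proof of Theorem~\ref{thm:bp}}
\label{app:bp}

\begin{proof}
    If $n = 1$, then $R = \mu$ and $\hat\theta_1 = z_1 / 2$ is a solution. Let $n \geq 2$, and suppose that none of $\hat\theta_0, \dots, \hat\theta_{T-1}$ is a solution. For $t < T$, let $g_t$ be the mean of the $z_i$ over the nonempty set $S_t := \{i : z_i^\top \hat\theta_t \leq 0\}$. Then $\hat\theta_t^\top g_t \leq 0$ and $\hat\theta_{t+1} = \hat\theta_t + \eta_t g_t$, where $\eta_0 = \frac12$ and $\eta_t = \abs{S_t} / n$ for $t \geq 1$. Every $\eta_t$ lies in $[\frac1n, 1]$. Using \eqref{eq:novikoff} with $L = 0$ and $\eta_t^2 \leq \eta_t$, we get
    \[
        \frac{T}{n} \leq \sum_{t < T} \eta_t \leq \frac{R^2}{\mu^2}. \qedhere
    \]
\end{proof}

\end{document}
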